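# Reporting Without a Fresh Pool: Sharp Limits on Correcting the Winner's Curse from a Shortlist of Gaussian Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

SIREN corrects the winner's curse by rescoring a tuner's frozen shortlist on items the tuner never saw. We determine how much correction is possible without such items. We use a Gaussian model with known variances, a shared item effect, and independent artifact-specific noise. The reporter sees the $K$ best scores of a search, deploys a mixture of those artifacts, and estimates the mixture's true quality.

For $K\ge4$ we construct a rule that divides the excess mean squared error of naive reporting, relative to a fresh pool, by **exactly $K-2$**. The rule also gives exact confidence intervals of finite expected length. Both results hold for all library sizes, all true qualities, and all adaptive tuners that use only the ranking of scores.

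No rule can guarantee a larger divisor, even after exhaustive search. No divisor above one can be guaranteed if $K\le3$, or if the tuner is unknown and may use score values. For exhaustive search over $N\ge K^2$ artifacts, with at most $L$ of the top $K$ deployed, the minimax squared error is of order $\log N/(L\log(eK/L))$ noise variances, plus the shared variance.

## 1 Introduction

A prompt tuner scores many artifacts on a benchmark and keeps the best few. The retained scores are too high, because favorable noise helped those artifacts reach the top. Zhang et al. [1] address this problem with SIREN. Their protocol freezes the shortlist, scores it on $M$ separate items, and reports the quality of a randomized deployment over it. For a fixed shortlist and a smooth selector, the error is of order $M^{-1/2}$.

The separate pool is essential to that guarantee. However, the problem that motivates SIREN is the reuse of benchmark items during tuning, and a tuner may already have used every labeled item. We ask what can then be reported from the shortlist and the scores that put it there.

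Earlier methods answer parts of this question. Conditional intervals for winners are exact [2, 3], but have infinite expected length [4]. Intervals that adapt to the number of plausible winners use the scores of all candidates [5, 6]. Randomized methods change how the winners are selected [7]. A recent analysis of hidden search gives sensitivity curves in the unknown number of candidates and excludes adaptive search [8].

We propose CREST, for **C**utoff-**R**elative **EST**imation. It deploys each artifact with probability proportional to its margin over the last retained score. Stretching all these margins by a common factor changes neither the deployment weights nor any comparison between two scores. The total margin therefore carries information that a rank-based tuner has not used. Its conditional distribution has one unknown parameter, which is the true quality of the deployed mixture.

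**Key contributions.** All results concern the Gaussian model of Section 2.

- For $K\ge4$ and every rank-based tuner, CREST divides the excess squared error by exactly $K-2$ and gives exact intervals (Theorems 1 and 2). It needs no record of the search. At $K=10$, a shortlist size used in [1], it removes seven eighths of the excess.
- The divisor $K-2$ is the best possible uniform guarantee over all deployment weights and estimators. No uniform reduction exists for $K\le3$ or for unknown score-based tuners (Theorem 3).
- For exhaustive search with $K\le\sqrt N$, we determine the minimax error for every number of deployed artifacts (Theorem 4). Error of order $M^{-1/2}$ takes a shortlist of order $\log N$ for a mixture, and a power of $N$ for a single artifact.

## 2 Problem formulation

A library contains $N$ artifacts with true qualities $\mu\in\mathbb R^N$. Artifact $k$ has score
$$Z_{ik}=\mu_k+\sigma\sqrt M\,(\varepsilon_{ik}+\sqrt\kappa\,\varepsilon_{i0})$$
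on item $i\le M$. The $\varepsilon$'s are independent standard normals, and $\varepsilon_{i0}$ represents item difficulty. The constants $\sigma>0$ and $\kappa\ge0$ are known, with $\sigma$ of order $M^{-1/2}$ when the per-item variance is fixed.

We measure scores in units of $\sigma$. The pool averages are then
$$X_k=\mu_k+\xi_k+\sqrt\kappa\,\xi_0,\qquad \xi_0,\dots,\xi_N\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).\tag{1}$$
A squared error of order one in these units is of order $1/M$ in the original units.

A *tuner* inspects averages $X_k$ one at a time and stops after inspecting at least $K$ distinct artifacts. It may use an independent random seed. We consider three nested classes.

- The *exhaustive* tuner inspects all $N$ artifacts.
- A *rank-based* tuner chooses its queries and stopping time from its seed, its past queries, and the ordering of their scores. Examples include random search, evolutionary search with rank selection, and stopping after a fixed number of failures to improve.
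- A *score-based* tuner may also use the values of past scores.

The *shortlist* consists of the $K$ best inspected artifacts $k_1,\dots,k_K$, with scores $x_1>\dots>x_K$. A *reporting rule* sees these labels and scores, knows $N$, and may randomize. It is not told which tuner was used. It outputs a probability vector $q$ and an estimate $\widehat V$ of
$$V=\sum_{j\le K}q_j\mu_{k_j}.$$
This is the fresh-data performance of deploying artifact $k_j$ with probability $q_j$. The residuals $Z_{ik}-X_k$ are independent of $X$ and have a known law. Rules that also read the item-level scores are therefore covered as randomized rules.

The *naive report* is $T=\sum_jq_jx_j$. Scoring the same mixture on $M$ fresh items would give mean squared error $v=\|q\|_2^2+\kappa$. We define the *excess error* of a report by
$$\mathcal E(\widehat V)=\mathbb E(\widehat V-V)^2-\mathbb Ev .$$
Thus $\mathcal E(T)$ is the squared-error cost of the winner's curse.

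## 3 CREST

### 3.1 Protocol

Let $K\ge4$. CREST computes the total margin, the weights, and the report as
$$D=\sum_{j<K}(x_j-x_K),\qquad q_j=\frac{x_j-x_K}{D},\qquad \widehat V=T-\frac{K-3}{D}.\tag{2}$$
In the original units the correction is $(K-3)\sigma^2/D$. It is large when the shortlist is tightly packed, as happens after a wide search among similar artifacts.

These weights favor high scores at least as strongly as a softmax of the same scores at temperature $\tau$, provided $x_1-x_K\le\tau$. Indeed, at margin $y$ the ratio of the two weights is proportional to $ye^{-y/\tau}$, which increases on $[0,\tau]$. This condition holds in the main experiments of [1], where scores lie in $[0,1]$ and $\tau=1$.

### 3.2 Confidence interval

For $m\ge0$, $\beta\in\mathbb R$ and $v>0$, define a probability density by
$$f_{m,\beta,v}(d)\propto d^{m}\exp(\beta d-vd^2/2),\qquad d>0.\tag{3}$$
Let $F_\beta$ be its distribution function when $m=K-2$ and $v=\|q\|_2^2+\kappa$. With $r=x_K-\kappa D$, CREST reports
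$$\mathcal C_\alpha=\{r+\beta:\ \alpha/2\le F_\beta(D)\le1-\alpha/2\}.$$
As $\beta$ increases, $F_\beta(D)$ decreases continuously from one to zero. Hence $\mathcal C_\alpha$ is a bounded interval.

### 3.3 Theoretical guarantees

The proofs for this section are in Appendix B.

**Theorem 1 (Exact error reduction).** *In model (1), let $K\ge4$. For every $N\ge K$, every $\mu$, and every rank-based tuner, CREST satisfies*
$$\mathcal E(\widehat V)=\frac{\mathcal E(T)}{K-2}.$$
*The variant $T-(K-2)/D$ has mean error zero and excess error $\mathcal E(T)/(K-3)$. If the tuner inspects at most $B$ artifacts, then $0\le\mathcal E(T)\le2\log B+2$.*

The identity holds at each $\mu$, so the correction adapts to the amount of selection bias present. A shortlist of order $\log B$ gives the $M^{-1/2}$ rate with no fresh items. The variant is also unbiased for $\mathbb EV$, the performance of the complete tune-then-deploy procedure.

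**Theorem 2 (Exact intervals).** *Under the assumptions of Theorem 1, for $\alpha\in(0,1)$, the interval $\mathcal C_\alpha$ contains $V$ with probability exactly $1-\alpha$. This remains true conditionally on the tuner's queries, their ranking, and $q$. Its length satisfies*
$$\mathbb E|\mathcal C_\alpha|\le4\log(5/\alpha)\sqrt{\mathbb Ev+\frac{\mathcal E(T)}{K-3}}.$$

Both theorems follow from the fact that $D$ has conditional density $f_{K-2,V-r,v}$. At $K=2$ this is the truncated normal law of [2]. Each further artifact contributes a factor $d$. This moves probability away from the near ties that make truncated normal intervals long.

## 4 Lower bounds

We organize the limits of reporting on the tuning pool around three research questions. The proofs are in Appendix C.

**(RQ1)** Does repeated splitting correct a shortlist that was chosen on the same pool?

**(RQ2)** Can another rule improve on $K-2$, or handle score-based tuners?

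**(RQ3)** Is it necessary to deploy a mixture?

### 4.1 RQ1: Repeated splitting on a reused pool

SIREN draws splits independently of the data. On each split it chooses weights from one part and applies them to the averages on the held-out part. Its estimate $\widetilde\theta$ is an average of these held-out scores, with split weights that do not depend on the data. Write $\xi_{K:N}$ for the $K$-th largest of $N$ independent standard normals.

**Proposition 1.** *Let $\mu=0$ and let the tuner be exhaustive. Run SIREN on the shortlist and the same $M$ items, with any selector, any number of splits, and held-out sets of size $\ell$. Then*
$$\mathbb E\widetilde\theta\ \ge\ \mathbb E\xi_{K:N}-\sqrt{2(M/\ell-1)\log K}.$$

Here every mixture has true quality zero. For fixed $K$ and $\ell/M$, the bound is $(1-o(1))\sqrt{2\log N}$, which is the full first-order bias of the naive winner. The separate-pool assumption of [1] therefore cannot simply be dropped.

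### 4.2 RQ2: The optimal reduction factor

**Theorem 3 (Optimality of $K-2$).** *Fix $K\ge1$ and $\kappa\ge0$ in model (1). Suppose that a reporting rule and constants $c,A\ge0$ satisfy*
$$\mathcal E(\widehat V)\le c\,\mathcal E(T)+A\qquad\text{for all }N\ge K\text{ and }\mu\in\mathbb R^N,\tag{4}$$
*where $T$ and $V$ use the rule's own weights.*

1. *If (4) holds for the exhaustive tuner, then $c\ge1/\max\{1,K-2\}$.*
2. *If (4) holds for all score-based tuners, then $c\ge1$.*

The naive report attains $c=1$. Together with Theorem 1, this determines the best constant in every case.

| Tuner class | $K\le3$ | $K\ge4$ |
|---|---|---|
| Exhaustive | $1$ | $1/(K-2)$ |
| Rank-based | $1$ | $1/(K-2)$ |
| Score-based | $1$ | $1$ |

Adaptivity through comparisons leaves the constant unchanged. A tuner that reads score values can instead wait for a batch that is lucky on average, and such luck leaves no trace in the margins.

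Some restriction on dependence is also necessary. If each artifact has $K$ copies with identical noise, exhaustive search returns $K$ copies of one score, and the case $K=1$ applies.

### 4.3 RQ3: The cost of deploying few artifacts

Let $\mathcal R(N,K,L)=\inf\sup_\mu\mathbb E(\widehat V-V)^2$ under exhaustive search. The infimum is over rules whose weights are supported on at most $L$ of the top $K$ artifacts. Here we allow the rule to see **all $N$ scores**.

**Theorem 4 (Minimax error).** *In model (1), for $N\ge2$ and $1\le L\le K\le\sqrt N$,*
$$\mathcal R(N,K,L)\asymp\kappa+\frac{\log N}{L\log(eK/L)},$$
*with universal constants. A rule that sees only the shortlist attains the upper bound.*

The selection term is $\log N/K$ for unrestricted mixtures and $\log N/\log(eK)$ for a single artifact. Keeping it bounded requires $K\gtrsim\log N$ in the first case and $K=N^{\Omega(1)}$ in the second. Access to the discarded scores improves neither rate.

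## 5 Conclusion

In model (1), the top $K\ge4$ scores of a rank-based search suffice to remove all but a fraction $1/(K-2)$ of the excess squared error. No rule can guarantee a smaller fraction.

The results assume Gaussian scores, known variances, and independent artifact-specific noise. They do not cover the extra correlation between an edited prompt and its parent, which SIREN's separate pool does allow. They concern the accuracy of the report and do not assert that the deployed mixture is nearly the best artifact. The lower bounds allow arbitrary quality gaps in noise units. We report no experiments.

## A Related works

The closest technical work is in selective inference. The polyhedral method [9] gives truncated normal intervals for winners [2, 3], and it also applies to rank-based search. Yang et al. [10], extending Loftus and Taylor [11], condition a Gaussian vector on its direction and obtain a truncated density of the form (3). Lemma 1 uses their device. For $\kappa=0$ it follows from their truncated projection lemma after conditioning on the cutoff. Our observation is that centering at the cutoff turns the direction into deployment weights and removes the truncation for every rank-based search. The upper bound in Theorem 4 uses a gamma version of data fission [12].

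A second line of work estimates selected means. Lemma 2 uses integration by parts as in Stein's analysis of shrinkage estimators [13]. Unbiased estimation of data-weighted sums of means goes back to Robbins's "$u,v$" method; see [14]. Tweedie's formula relates selection bias to the slope of the log density of the scores [15], and estimating such a slope from top spacings is classical [16, 17]. We are not aware of earlier versions of the identity in Theorem 1 for adaptive search, its optimality over all deployment rules, or the rate in Theorem 4.

A third line concerns leaderboards. Xu et al. [18] compare resampling corrections for winners. Yang and Chen [8] study hidden selection in a Gaussian model with the same within-family covariance as (1). The Ladder [19] controls adaptivity by restricting feedback. It allows arbitrary dependence and gives uniform error bounds, whereas our stronger assumptions give exact laws.

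## B Proofs for Section 3

Lemma 1 identifies the conditional law of $D$. Lemma 2 computes the moments needed for Theorem 1, and Lemma 3 gives the length bound needed for Theorem 2.

### B.1 Standard facts

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. The hazard $h=\varphi/\bar\Phi$ is increasing, satisfies $h(x)\le1+|x|$, and has $h(x)/x\to1$ as $x\to\infty$.

For $n$ standard normals, $\mathbb P(\max_k\xi_k^2>t)\le ne^{-t/2}$. Hence
$$\mathbb E\max_{k\le n}\xi_k^2\le2\log n+2,\qquad \mathbb E\max_{k\le n}\xi_k^4\le C\log^2(en).\tag{5}$$
Here and below, $C$ is a universal constant that may change between uses. For fixed $K$, we have $\xi_{K:n}/\sqrt{2\log n}\to1$ in probability, and by (5) also in mean.

### B.2 The conditional law

The *transcript* is the sequence of inspected artifacts together with the ordering of their scores. Let $\mathcal F$ be generated by the tuner's seed, the transcript, $q$ and $r$. Both $V$ and $v$ are $\mathcal F$-measurable.

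**Lemma 1.** *For a rank-based tuner, $K\ge2$, and the weights in (2), the conditional density of $D$ given $\mathcal F$ is $f_{K-2,V-r,v}$. Moreover, $T=r+vD$.*

*Proof.* Since $x_j=x_K+Dq_j$, we have $T=x_K+D\|q\|_2^2=r+vD$.

Fix the seed and a transcript of positive probability. This transcript occurs if and only if the artifacts it lists have the ordering it lists. Indeed, that ordering determines every intermediate ordering. By induction it determines every query and the stopping time.

Put $x_j'=x_j-\sqrt\kappa\,\xi_0$. Rankings do not involve $\xi_0$. Given the transcript, $\xi_0$ is therefore a standard normal independent of $x'$, and $x'$ has density proportional to
$$\mathbf 1\{x'_1>\dots>x'_K\}\,P(x'_K)\prod_{j\le K}\varphi(x'_j-\mu_{k_j}).$$
Here $P(t)$ is the probability that the values $\mu_k+\xi_k$ of the other inspected artifacts lie below $t$ in the listed order.

Substitute $x'_K=t$ and $x'_j=t+dq_j$ for $j<K$, using coordinates $(t,d,q_1,\dots,q_{K-2})$. The Jacobian is $d^{K-2}$. The ordering constraint becomes $d>0$ and $q_1>\dots>q_{K-1}>0$. Since $\sum_jq_j=1$, the density depends on $d$ only through
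$$d^{K-2}\exp\{d(V-t)-d^2\|q\|_2^2/2\}.\tag{6}$$
If $\kappa=0$, then $r=t$ and the proof is complete.

If $\kappa>0$, then $r=t+\sqrt\kappa\,\xi_0-\kappa d$. Its density given $(t,d,q)$ is a constant times
$$\exp\Big\{-\frac{(r-t)^2}{2\kappa}\Big\}\exp\{-d(r-t)-\kappa d^2/2\}.$$
Multiplying by (6) shows that the joint density is $d^{K-2}\exp\{d(V-r)-vd^2/2\}$ times a function of $(t,q,r)$. Integrating out $t$ proves the lemma. ∎

### B.3 Moment identities and the proof of Theorem 1

**Lemma 2.** *Let $D$ have density $f_{m,\beta,v}$ with real $m\ge2$, and put $W=vD-\beta$. Then $\mathbb E(W-m/D)=0$ and $\mathbb EW^2\ge v$. Moreover,*
$$\mathbb E\Big(W-\frac{m-1}D\Big)^2=v+\frac{\mathbb EW^2-v}{m},\qquad \mathbb E\Big(W-\frac mD\Big)^2=v+\frac{\mathbb EW^2-v}{m-1}.$$

*Proof.* The density satisfies $f'(d)/f(d)=m/d-(vd-\beta)$. Integration by parts gives
$$\mathbb E[Wg(D)]=\mathbb E[g'(D)+m\,g(D)/D]$$
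for $g(d)=1$, $g(d)=1/d$ and $g(d)=vd-\beta$. The integrals are finite and the boundary terms vanish because $m\ge2$. The three choices yield
$$\mathbb EW=m\,\mathbb ED^{-1},\qquad\mathbb E[W/D]=(m-1)\mathbb ED^{-2},\qquad\mathbb EW^2=v+m(m-1)\mathbb ED^{-2}.$$
For any constant $a$, it follows that
$$\mathbb E(W-a/D)^2=v+\{m-1+(a-m+1)^2\}\,\mathbb ED^{-2}.$$
Take $a=m-1$ and $a=m$. ∎

*Proof of Theorem 1.* By Lemma 1, $T-V=vD-(V-r)$. Apply Lemma 2 given $\mathcal F$, with $m=K-2$ and $\beta=V-r$, and take expectations. This proves the two identities, the zero mean error, and $\mathcal E(T)\ge0$. All terms are finite because $|T-V|\le\max_k|\xi_k|+\sqrt\kappa|\xi_0|$.

Neither the shortlist nor $q$ depends on $\xi_0$, so
$$\mathbb E(T-V)^2=\kappa+\mathbb E\Big(\sum_jq_j\xi_{k_j}\Big)^2.$$
Each new artifact is chosen before its noise is seen. The inspected noises thus form an initial segment of a sequence of $B$ independent standard normals. Since $v\ge\kappa$, (5) gives $\mathcal E(T)\le2\log B+2$. ∎

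### B.4 Interval length and the proof of Theorem 2

**Lemma 3.** *Let $m=K-2\ge1$ and $I=v+m/D^2$. Then $|\mathcal C_\alpha|\le4\sqrt I\log(5/\alpha)$.*

*Proof.* Suppose $r+\beta\in\mathcal C_\alpha$. Put $f=f_{m,\beta,v}$ and
$$g=(\log f)'(D)=\beta+m/D-vD.$$
It suffices to show $|g|\le2\sqrt I\log(5/\alpha)$, and we may assume $g\ne0$.

Let $w=1/(2\sqrt I)$, so that $w\le D/2$. On $[D-w,D+w]$ we have $-(\log f)''\le4I$. Hence $f(D+z)\ge f(D)e^{gz-1/2}$ for $|z|\le w$. Integrating over the side where $gz>0$ gives
$$1\ge\frac{f(D)}{|g|}\,e^{-1/2}\big(e^{|g|w}-1\big).$$
By log-concavity, the mass on the other side of $D$ is at most $f(D)/|g|$. By the definition of $\mathcal C_\alpha$, that mass is at least $\alpha/2$. Therefore $e^{|g|w}\le1+2\sqrt e/\alpha\le5/\alpha$. ∎

*Proof of Theorem 2.* By Lemma 1, $F_{V-r}(D)$ is uniform given $\mathcal F$. This proves exact conditional coverage. The last of the three moment identities in the proof of Lemma 2 gives $\mathbb EI=\mathbb Ev+\mathcal E(T)/(K-3)$. Lemma 3 and Jensen's inequality give the length bound. ∎

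## C Proofs for Section 4

### C.1 Proof of Proposition 1

On a fixed split, the held-out average of artifact $k$ equals $X_k+\eta_k+\sqrt\kappa\,\eta_0$. The $\eta$'s are independent $\mathcal N(0,M/\ell-1)$ variables and are independent of $X$. Any convex combination of the shortlist's held-out averages is at least
$$x_K+\min_{j\le K}\eta_{k_j}+\sqrt\kappa\,\eta_0.$$
The shortlist is independent of $\eta$, so the minimum has expectation at least $-\sqrt{2(M/\ell-1)\log K}$. Also $\mathbb Ex_K=\mathbb E\xi_{K:N}$. Averaging over splits proves the claim. ∎

### C.2 Proof of Theorem 3, part 1

Since $0\le v\le1+\kappa$, assumption (4) implies
$$\mathbb E(\widehat V-V)^2\le c\,\mathbb E(T-V)^2+A+1+\kappa.\tag{7}$$
We turn the reporting rule into an estimator of an exponential rate and then bound the risk of that estimator.

**Step 1: the instances.** Fix $\lambda\in(0,1]$ and let $N\to\infty$. Put $s=\sqrt{2\log N}$ and $n=\lceil N^{\lambda^2}\rceil$. Give $n$ artifacts quality $u$, and send the other qualities to $-\infty$.

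For fixed $N$ and $u$, the probability that one of the other artifacts is shortlisted tends to zero. The contribution of that event to $\mathbb E(T-V)^2$ vanishes by dominated convergence. Thus (7), (5) and Fatou's lemma give
$$\mathbb E(\widehat V-u)^2\le c\big(\sqrt{2\log n+2}+\sqrt\kappa\big)^2+A+1+\kappa=(c\lambda^2+o(1))s^2\tag{8}$$
when the shortlist is drawn from the $n$ artifacts alone.

This bound is uniform in $u$ and in the labels. We may therefore draw $u$ uniformly from $[-s^2,s^2]$ and choose the $n$ labels uniformly at random. The shortlisted labels are then uniform and independent of the scores.

Write
$$W=x_K-u=\xi_{K:n}+\sqrt\kappa\,\xi_0,\qquad Y=\big(s(x_j-x_K)\big)_{j<K}.$$
Then $W/s\to\lambda$ in probability. Let $\Pi$ be the projection onto $[0,1]$, and define $\widehat\lambda=\Pi((x_K-\widehat V)/s)$. Since
$$|\widehat\lambda-\lambda|\le|\widehat V-u|/s+|\Pi(W/s)-\lambda|,$$
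(8) and bounded convergence give
$$\limsup_N\mathbb E(\widehat\lambda-\lambda)^2\le c\lambda^2.\tag{9}$$

**Step 2: the limiting experiment.** The estimator $\widehat\lambda$ is a function of $x_K$, $Y$, the labels, and the rule's seed.

Given $(W,Y)$, the law of $x_K$ is within total variation $|W|/(2s^2)$ of the uniform law on $[-s^2,s^2]$. The expectation of this bound tends to zero.

Given $\xi_{K:n}=t$, the vector $Y$ is an ordered sample of size $K-1$ from the density
$$\frac{h(t)}s\exp\Big\{-\frac ts\,y-\frac{y^2}{2s^2}\Big\},\qquad y>0.$$
When $t/s\to\lambda$, this converges pointwise to $\lambda e^{-\lambda y}$. By Scheffé's lemma, $Y$ converges in total variation to an ordered sample of $K-1$ exponentials of rate $\lambda$.

Given such an exponential sample, we can simulate $x_K$, the labels, and the seed without knowing $\lambda$, and then compute $\widehat\lambda$. The loss in (9) is bounded by one, so the total variation errors do not affect the limit. We obtain randomized estimators $\delta_N\in[0,1]$, based on $K-1$ exponentials, such that
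$$\limsup_N\mathbb E_\lambda(\delta_N/\lambda-1)^2\le c\qquad\text{for every }\lambda\in(0,1].\tag{10}$$

**Step 3: the Bayes risk.** Suppose $K\ge3$. Give $\lambda$ the prior density proportional to $1/\lambda$ on $[\epsilon,1]$. The loss in (10) is bounded on this interval. By the reverse Fatou lemma, the Bayes risk is at most $c$.

Let $S$ be the sum of the sample and $G=\lambda S$. Given the sample, $G$ has the $\mathrm{Gamma}(K-1,1)$ law restricted to $[\epsilon S,S]$. The smallest posterior risk is
$$\inf_a\mathbb E[(a/G-1)^2\mid S]=1-\frac{\mathbb E[G^{-1}\mid S]^2}{\mathbb E[G^{-2}\mid S]}.\tag{11}$$

Unconditionally, $G$ is $\mathrm{Gamma}(K-1,1)$ and independent of $\lambda$, while $\log\lambda$ is uniform on $[\log\epsilon,0]$. Hence $\epsilon S\to0$ and $S\to\infty$ in probability as $\epsilon\to0$.

For $K\ge4$, the two conditional moments in (11) tend to $1/(K-2)$ and $1/((K-2)(K-3))$. Thus (11) tends to $1/(K-2)$. For $K=3$, the moments tend to $1$ and $\infty$, so (11) tends to $1$. Bounded convergence gives $c\ge1/(K-2)$ in both cases.

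If $K\le2$, an estimator based on $K-1$ observations is also an estimator based on two observations. The bound $c\ge1$ therefore applies. ∎

### C.3 Proof of Theorem 3, part 2

Let $a$ be large. In this proof, implied constants depend only on $K,\kappa,c,A$.

Take $J$ batches of $K$ artifacts, with labels assigned by a uniform random permutation. Every artifact in batch $j$ has quality $u+j\Lambda$. For each fixed $u$ and labeling, define two tuners.

- Tuner 0 inspects batch 1 and stops.
- Tuner 1 inspects the batches in order. It stops at the first batch $j$ whose average score is at least $u+j\Lambda+a$, or at batch $J$.

Each is a score-based tuner with a fixed order and fixed thresholds, so (7) applies to both. Let $j^*$ be the last batch inspected, and let $W$ be its average score minus its quality. The pair $(j^*,W)$ does not depend on $u$ or $\Lambda$.

Choose the parameters in the following order.

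1. Take $J$ so large that $\mathbb P(W\ge a)\ge1-1/a$ under Tuner 1.
2. Take $\Lambda$ so large that the shortlist equals batch $j^*$ outside an event of probability at most $1/a$, and that this event contributes at most one to $\mathbb E(T-V)^2$.
3. Draw $u$ uniformly from an interval so long that a shift by $j^*\Lambda+W$ changes its law by at most $1/a$ in expected total variation, under either tuner.

The deviations of a batch's scores from their average are independent of all batch averages. Under both tuners, the deviations in batch $j^*$ therefore have the same law and are independent of $(j^*,W)$. The labels of this batch are uniform and independent of its scores. Its average score is, up to total variation $1/a$, an independent uniform variable. Consequently the rule's inputs under the two tuners are within total variation $3/a$.

Let $\delta$ be the average shortlist score minus $\widehat V$. When the shortlist is batch $j^*$, we have $\widehat V-V=W-\delta$. Under Tuner 0, both $\mathbb EW^2$ and $\mathbb E(T-V)^2$ are $O(1)$. Then (7) gives $\mathbb E\delta^2=O(1)$, so $\mathbb P(|\delta|>\sqrt a)=O(1/a)$. The same probability bound holds under Tuner 1 by the total variation estimate. Under Tuner 1, therefore,
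$$\mathbb E(\widehat V-V)^2\ge(a-\sqrt a)^2(1-O(1/a)).\tag{12}$$

It remains to bound the naive error under Tuner 1. Write $W=\sqrt\kappa\,\xi_0+\zeta/\sqrt K$. Given $\xi_0$ and $j^*<J$, the variable $\zeta$ is a standard normal conditioned to exceed $b=\sqrt K(a-\sqrt\kappa\,\xi_0)$. Its second moment is $1+bh(b)\le(1+|b|)^2$. Given $\xi_0$ and $j^*=J$, it is an unconditioned standard normal. Hence $(\mathbb EW^2)^{1/2}\le a+1+2\sqrt\kappa$.

The within-batch deviations have bounded second moments, so $\mathbb E(T-V)^2\le(a+O(1))^2$. Insert this and (12) into (7), divide by $a^2$, and let $a\to\infty$. This gives $c\ge1$. ∎

### C.4 Proof of Theorem 4: lower bound

If all qualities equal an unknown $u$ and $\xi_1,\dots,\xi_N$ are revealed, the task is to estimate $u$ from one $\mathcal N(u,\kappa)$ observation. Hence $\mathcal R\ge\kappa$. For the other term, we reveal $\xi_0$ and take $\kappa=0$.

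We use priors with independent qualities. Given $X$ and the rule's seed, the posterior variance of $V$ is $\sum_kq_k^2w_k$, where $w_k=\operatorname{Var}(\mu_k\mid X_k)$. If $q$ is supported on a set $Q$, Cauchy–Schwarz gives
$$\sum_{k\in Q}q_k^2w_k\ge\Big(\sum_{k\in Q}w_k^{-1}\Big)^{-1}.\tag{13}$$
The standard normal prior gives $\mathcal R\ge1/(2L)$. This settles bounded $N$, so assume that $N$ exceeds a large universal constant.

**The prior.** Put
$$s^2=\tfrac18\log N,\qquad d=\lceil\log(176K/L)\rceil,\qquad\lambda_j=s(1+j/d),\quad0\le j\le d.$$
An *active* artifact has quality $-\lambda_j$ with probability proportional to $\binom dj/\varphi(\lambda_j)$. The joint density of its index $j$ and its score $x$ is proportional to
$$\binom dj\exp(-x^2/2-\lambda_jx).\tag{14}$$
Given $x$, the index is binomial with parameters $d$ and $1/(1+e^{sx/d})$. The posterior variance of the quality is therefore
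$$w(x)=\frac{s^2}{4d\cosh^2(sx/(2d))}\ge\frac{s^2}{4d}\,e^{-s|x|/d}.\tag{15}$$

Let $p_0$ be the probability that an active score is positive, so $p_0\ge\bar\Phi(2s)$. Since $\lambda_j\ge s$, (14) gives $\mathbb P(X_k>y)\le p_0e^{-sy}$ for $y\ge0$. Hence
$$\mathbb E\big[e^{sX_k/2}\mathbf 1\{X_k>0\}\big]\le2p_0.$$

Use $n=\lceil10K/p_0\rceil$ active artifacts, so that $10K\le np_0\le11K$. We have $n\le N$ because $K\le\sqrt N$ and $\bar\Phi(2s)=N^{-1/4+o(1)}$. Give the remaining artifacts a fixed, sufficiently negative quality.

**The posterior risk.** Each of the following events has probability at least $7/8$.

- Every inactive score is negative.
- At least $K$ active scores are positive. This follows from Chebyshev's inequality.
- The sum of $e^{sX_k/2}$ over the positive active scores is at most $176K$. This follows from Markov's inequality.

On their intersection, the top $K$ artifacts are active and have positive scores. For any set $Q$ of at most $L$ of them, (15) and Hölder's inequality give
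$$\sum_{k\in Q}w_k^{-1}\le\frac{4d}{s^2}\sum_{k\in Q}\big(e^{sX_k/2}\big)^{2/d}\le\frac{4d}{s^2}\,L^{1-2/d}(176K)^{2/d}\le\frac{4e^2dL}{s^2}.$$
By (13), every rule has Bayes risk at least $s^2/(8e^2dL)$. Since $d\le C\log(eK/L)$, the lower bound follows. ∎

### C.5 Proof of Theorem 4: upper bound

The rules below have shift-invariant weights and shift-equivariant estimates. The shared noise therefore adds exactly $\kappa$ to their mean squared error, and we may take $\kappa=0$.

If $K\le25$, deploy the top artifact and report its score. The bound follows from (5), since $L\log(eK/L)\le K$.

Otherwise put $n=K-1$. Replacing $L$ by $\min\{L,\lfloor n/25\rfloor\}$ changes $L\log(eK/L)$ by at most a constant factor. We may thus assume $L\le n/25$. Put $p=\log(n/L)$, so that $p>3$.

**The rule.** For each of the top $n$ artifacts, let $y_k=X_k-x_K$. Draw independent $G_k\sim\mathrm{Gamma}(p,1)$ and set $R_k=G_k/y_k$. Let $Q$ contain the $L$ artifacts with the smallest $R_k$. Deploy uniformly on $Q$ and report
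$$\widehat V=\frac1L\sum_{k\in Q}\Big(X_k+R_k-\frac p{y_k}\Big).$$

**Step 1: conditional errors.** Condition on the unordered set of the top $n$ artifacts and on all other scores. Put $a_k=x_K-\mu_k$, so that $\xi_k=a_k+y_k$. The $y_k$ are independent, with densities proportional to $\varphi(a_k+y)$ on $y>0$.

The density of $R_k$ given $y_k=y$ depends on $y$ through the factor $y^pe^{-R_ky}$. After also conditioning on all the $R_k$, the set $Q$ is fixed. The $y_k$ are then independent with densities $f_{p,-(a_k+R_k),1}$.

Apply Lemma 2 with $W=\xi_k+R_k$. The errors $\xi_k+R_k-p/y_k$ are conditionally independent and have mean zero. Each has conditional variance at most $1+\mathbb E[W^2\mid\cdot\,]/(p-1)$. Write $\xi^*=\max_{k\le N}|\xi_k|$, and let $R_{(L)}$ be the $L$-th smallest $R_k$. Then
$$\mathbb E(\widehat V-V)^2\le\frac1L\Big\{1+\frac{\mathbb E(\xi^*+R_{(L)})^2}{p-1}\Big\}.\tag{16}$$

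**Step 2: bounding $R_{(L)}$.** Under the first conditioning of Step 1, the variables $E_k=\log\{\bar\Phi(a_k)/\bar\Phi(\xi_k)\}$ are independent standard exponentials. They satisfy
$$E_k=\int_{a_k}^{\xi_k}h(x)\,dx\le y_kh(\xi_k)\le y_k(1+\xi^*).$$
The variables $E_k'=p\log(1+E_k/G_k)$ are also independent standard exponentials, because
$$\mathbb P(E'_k>z)=\mathbb E\exp\{-G_k(e^{z/p}-1)\}=e^{-z}.$$
Since $E'_k\le pE_k/G_k$, we have $R_k\le(1+\xi^*)p/E'_k$. Writing $H$ for the $L$-th largest $E'_k$, we obtain
$$R_{(L)}\le(1+\xi^*)\,p/H.\tag{17}$$

By Rényi's representation, $H$ has the law of $\sum_{j=L}^ne_j/j$, where the $e_j$ are independent standard exponentials. Group the terms in blocks of five. The sum is at least
$$\sum_{b=1}^{b_0}\frac{\Gamma_b}{L+5b-1},\qquad b_0=\Big\lfloor\frac{n-L+1}5\Big\rfloor,$$
where each $\Gamma_b$ is $\mathrm{Gamma}(5,1)$. The coefficients sum to at least
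$$\frac15\log\frac{n+1}{L+4}\ge\frac15\log\frac n{5L}\ge\frac p{10}.$$
Jensen's inequality for $z\mapsto z^{-4}$ and the identity $\mathbb E\Gamma_b^{-4}=1/24$ give $\mathbb E(p/H)^4\le10^4/24$.

Now (17), (5) and Cauchy–Schwarz give $\mathbb ER_{(L)}^2\le C\log N$. Insert this into (16). Since $p\le\log N$ and $\log(eK/L)\le2p$,
$$\mathbb E(\widehat V-V)^2\le\frac{C\log N}{L\log(eK/L)}.\qquad∎$$
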